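\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem,parskip,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\wn}[1]{\left\|#1\right\|_{\mathsf w}}
\newcommand{\Err}{\mathcal{E}}

\title{Runge-Kutta-Nystr\"om Methods with One Random Step Size:\\ Optimal $L^2$-Accuracy, Symplecticity and Sobolev Forces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
An explicit Runge-Kutta-Nystr\"om method of classical order at least $r+1$ is shown to have the optimal $L^2$-order $r+1/2$ for $C^{r-1,1}$ forces, provided its constant step size is drawn at random once. For gradient and Hessian Lipschitz potentials, this sharpens the $5/2$-order bound of Bou-Rabee and Kleppe at equal cost. It also yields symplectic, Metropolis-adjustable integrators of optimal order for every $r$. When the initial condition has a density, these integrators keep the order $r+1/2$, in probability, for $W^{r,2}_{\rm loc}$ forces of linear growth, with no Lipschitz assumption.
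\end{abstract}

\section{Introduction}

Hamiltonian Monte Carlo (HMC) requires a numerical solution of $\ddot q=F(q)$, where $F=-\nabla U$. When $F$ is only of class $C^{r-1,1}$, no deterministic integrator has worst-case order above $r$. Randomized integrators, which go back to Stengle \cite{St}, can gain half an order. In sampling, the case $r=1$ was treated by Shen and Lee \cite{SL} and by Bou-Rabee and Marsden \cite{BM}. Bou-Rabee and Kleppe \cite{BK} proved order $5/2$ for $r=2$, using a two-stage Runge-Kutta-Nystr\"om (RKN) scheme with a random node. They also proposed a three-stage scheme whose order $7/2$ is supported by a heuristic argument.

For general ODEs, the optimal randomized order is known to be $r+1/2$, by work of Kacewicz \cite{Ka}, Heinrich and Milla \cite{HM}, and Daun \cite{Da}. Recent constructions include the randomized Adams methods of Zhu, Zhang and Wang \cite{ZZW}, which reach this order in every $L^p$, and an implicit method of order $5/2$ \cite{EJKP}. All of these evaluate the vector field at random nodes, and all assume that it is at least locally Lipschitz in the state. They are not designed to preserve volume, as the usual Metropolis rule requires. Adjustable randomized integrators do appear in \cite[Appendix A]{BM}, but we know of no volume-preserving scheme proved to have order $r+1/2$ for $C^{r-1,1}$ forces with $r\ge2$.

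This paper shows that random nodes are unnecessary. It is enough to run a classical scheme with a constant step size drawn from an interval. There are four main results.
\begin{enumerate}[label=(\roman*)]
\item Under the hypotheses of \cite[Theorem 1]{BK}, and with two force evaluations per step, one of the two terms in that error bound improves from order $5/2$ to order $3$. At equal cost, the constant in the other drops from about $110$ to $3.4$ (Theorem~\ref{thm:two}).
\item For every $r$, \emph{every} explicit RKN scheme of classical order at least $r+1$ with nodes in $[0,1]$ has $L^2$-order $r+1/2$. The bound is dimension-free, holds for any duration, and controls the supremum over time (Theorem~\ref{thm:all}). Occasional redraws give all moments (Theorem~\ref{thm:mom}).
\item For splitting schemes started from a density, the Lipschitz hypotheses can be dropped. The order $r+1/2$ holds in probability for $F\in W^{r,2}_{\rm loc}$ of linear growth (Theorem~\ref{thm:sob}). Such forces need not be continuous when $d\ge 2r$. The rates we know for time integrators with Sobolev vector fields are logarithmic, though they concern general fields and integral norms \cite{CCC}.
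\item Palindromic splitting schemes can be Metropolis-adjusted, and the bound on their rejection probability has order $r+1/2$ and is linear in the duration (Theorem~\ref{thm:rej}).
\end{enumerate}

The proofs have three components: (a) up to higher-order terms, the local error is a quadrature error along the exact trajectory (Lemmas~\ref{lem:poly} and~\ref{lem:local}); (b) the global error is controlled by partial sums of local errors (Lemma~\ref{lem:stab}); and (c) these sums are oscillatory integrals of frequency $1/h$, which are small for most $h$ (Lemma~\ref{lem:osc}).

Several ideas come from earlier work. Component (b) is stability in the sense of Spijker \cite{Sp}. The principle behind (c), that a random mesh width gains half an order, is known for numerical integration \cite{KN,Ul,GKS}. The use of maximal functions along trajectories in (iii) follows Crippa and De Lellis \cite{CD}. Jittering the step size is an established way to make HMC robust \cite{Ne,BS,GLR}, and random steps have been used to quantify discretization uncertainty \cite{AG}. To our knowledge, its effect on the order of accuracy for nonsmooth forces is new.

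Our results concern the approximation of trajectories. We make no claim about optimal sampling complexity, for which distributional cancellations matter \cite{CCLZ}, and we do not treat the kinetic Langevin chain of \cite{BK}. Section~\ref{sec:alg} defines the algorithms, and Section~\ref{sec:theory} contains the theorems and their proofs.

\section{The Randomized Algorithms}\label{sec:alg}

\subsection{RKN schemes with a random step size}

Write $z_t=\varphi_t(z)=(q_t,v_t)$ for the solution of
\begin{equation}\label{eq:exact}
\dot q_t=v_t,\qquad \dot v_t=F(q_t),\qquad z_0=z=(x,v)\in\R^{2d},
\end{equation}
and put $H(z)=|v|^2/2+U(x)$. By a \emph{scheme} we mean an explicit RKN method with finitely many stages and nodes $c_i\in[0,1]$:
\begin{equation}\label{eq:rkn}
\begin{aligned}
Q_i&=x+c_ihv+h^2\sum_{j<i}a_{ij}F(Q_j),\\
\Theta_h(x,v)&=\Big(x+hv+h^2\sum_i\bar b_iF(Q_i),\ v+h\sum_ib_iF(Q_i)\Big).
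\end{aligned}
\end{equation}
It has \emph{classical order at least $r+1$} if $\Theta_h(z)-\varphi_h(z)=O(h^{r+2})$ for all smooth forces. The order conditions then include
\begin{equation}\label{eq:quad}
\sum_ib_ic_i^j=\frac1{j+1},\qquad 0\le j\le r.
\end{equation}
With $t_k=kh$, define the numerical flow at all times by shortening the last step:
\begin{equation}\label{eq:flow}
Z^h_t(z)=\Theta_{t-t_k}\circ\Theta_h^k(z),\qquad t_k\le t<t_{k+1}.
\end{equation}
Given a nominal step size $\bar h$, the randomized integrator is \eqref{eq:flow} with the single draw
\begin{equation}\label{eq:draw}
h\sim\mathrm{Uniform}[\bar h/2,\bar h].
\end{equation}

Our first example is the classical third-order scheme with $Q_1=x$ and $Q_2=x+\frac23hv+\frac29h^2F(x)$:
\begin{equation}\label{eq:two}
\Theta_h(x,v)=\Big(x+hv+\tfrac{h^2}4\big(F(Q_1)+F(Q_2)\big),\ v+\tfrac h4\big(F(Q_1)+3F(Q_2)\big)\Big).
\end{equation}
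This is the $5/2$-order scheme of \cite{BK} with its random node frozen at the mean value $2/3$.

A \emph{splitting scheme} is a scheme composed of drifts $(x,v)\mapsto(x+\alpha hv,v)$ and kicks $(x,v)\mapsto(x,v+\beta hF(x))$. Its stages are the positions at the kicks. It preserves volume for any Borel $F$, is symplectic for $U\in C^2$, and is reversible if the composition is palindromic. Palindromic examples are Verlet and the three-stage, fourth-order Forest-Ruth scheme that begins with a drift \cite{FR}. Suzuki's compositions \cite{Su} give every even order with nodes in $[0,1]$.

\subsection{Application to Hamiltonian Monte Carlo chains}

From a position $x$, draw $v\sim\mathcal N(0,I_d)$ and, independently, $h$ from \eqref{eq:draw}. The \emph{unadjusted} chain with duration $T$ moves to the position component of $Z^h_T(x,v)$.

The \emph{adjusted} chain uses a palindromic splitting scheme. It computes $z'=\Theta_h^{\lfloor T/h\rfloor}(z)$ and moves to the position of $z'$ with probability $1\wedge e^{H(z)-H(z')}$. For each $h$ this is standard HMC \cite{BS}, so the mixture over $h$ is reversible with respect to the density proportional to $e^{-U}$.

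\section{Theory}\label{sec:theory}

Fix an integer $r\ge1$. Unless stated otherwise, $C$ denotes constants that depend only on $r$ and the coefficients of the scheme. Derivatives carry the operator norm of multilinear maps.

\subsection{Accuracy Theorems}

\begin{assumption}\label{ass}
The potential belongs to $C^r(\R^d)$, and:
\begin{enumerate}[label=\textbf{A.\arabic*}]
\item $U\ge U(0)=0$;
\item for $1\le j\le r$, the derivative $D^{j-1}F$ is $L_j$-Lipschitz.
\end{enumerate}
\end{assumption}
Write $L=L_1>0$, $L_H=L_2$ and $\wn{(x,v)}^2=|x|^2+L^{-1}|v|^2$. For $r=2$ these are the assumptions and the norm of \cite{BK}.

\begin{theorem}[Explicit bound for the two-stage scheme]\label{thm:two}
Let Assumption~\ref{ass} hold with $r=2$, and let $0<\bar h\le T$ and $LT^2\le1/4$. For the scheme \eqref{eq:two} with the draw \eqref{eq:draw}, and every $z\in\R^{2d}$,
\[
\sup_{t\le T}\Big(E\wn{Z^h_t(z)-\varphi_t(z)}^2\Big)^{1/2}\le\frac3{10}\wn z(L^{1/2}\bar h)^3+\frac35\,\frac{L_H}L\wn z^2(L^{1/2}\bar h)^{5/2}.
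\]
\end{theorem}

\begin{remark}
With step size $h_0$, the bound of \cite[Theorem 1]{BK} is
\[
\frac{11}{10}e^{5/2}\wn z(L^{1/2}h_0)^{5/2}+9e^{5/2}\,\frac{L_H}L\wn z^2(L^{1/2}h_0)^{5/2}.
\]
If $T/h_0\ge2$ is an integer, the choice $\bar h=2h_0$ never uses more force evaluations than their scheme. It replaces the constants $13.4$ and $109.6$ by $2.4$ and $3.4$, and the first exponent by $3$.
\end{remark}

For the general result, define
\[
\Err(h)=\sup_{t\le T}\wn{Z^h_t(z)-\varphi_t(z)},\qquad
\lambda_j=\frac{L_j}L\wn z^{j-1},\qquad \Lambda=\max_{1\le j\le r}\lambda_j^{1/j},\qquad\theta=L^{1/2}\bar h.
\]
Here $\lambda_1=1$, so $\Lambda\ge1$.

\begin{theorem}[$L^2$-accuracy of every order]\label{thm:all}
Let Assumption~\ref{ass} hold, and let the scheme have classical order at least $r+1$. With the draw \eqref{eq:draw}, for all $T>0$, $z\in\R^{2d}$ and $\theta\le1$,
\begin{equation}\label{eq:all}
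\big(E\,\Err(h)^2\big)^{1/2}\le Ce^{CL^{1/2}T}\wn z\big(\lambda_r\theta^{r+1/2}+\Lambda^r\theta^{r+1}\big).
\end{equation}
For fixed $U$, $z$ and $T$, the left side is $o(\bar h^{r+1/2})$ as $\bar h\to0$. Moreover, for Lebesgue-almost every $h_0>0$, the deterministic errors satisfy $\Err(2^{-n}h_0)=o(2^{-n(r+1/2)})$.
\end{theorem}

Thus Verlet has order $3/2$ for Lipschitz forces. The Forest-Ruth scheme has orders $3/2$, $5/2$ and $7/2$ for $r=1,2,3$, with three force evaluations per step and no knowledge of $r$.

\begin{remark}[Optimality]
The order cannot be raised, even for strongly convex $U$ in one dimension. Take $U(x)=x^2/2-\int_0^xg$, where $g$ is smooth, supported in $[0,1/4]$, and $|g^{(j)}|\le1/2$ for $j\le r$. Then $1/2\le U''\le3/2$. For $z=(0,1)$ we have $|q_t|\le t$ and hence $q_t\ge t-t^3/4$. At $T=2/5$ the particle has passed the support of $g$, and energy conservation gives $|z_T|^2=1+2\int g$. Approximating $z_T$ is therefore at least as hard as integrating $g$. By Bakhvalov's lower bounds \cite{Ba}, any algorithm using $n$ force evaluations has worst-case $L^2$-error at least $c_rn^{-r-1/2}$, and at least $c_rn^{-r}$ if it is deterministic.
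\end{remark}

For higher moments, cut $[0,T]$ into blocks of length $L^{-1/4}\bar h^{1/2}$, the last possibly shorter. Apply \eqref{eq:flow} on successive blocks with independent step sizes $h_j$, where $1/h_j$ is the sum of two independent uniform variables on $[1/(2\bar h),1/\bar h]$. Then $h_j\in[\bar h/2,\bar h]$, and a splitting scheme still preserves volume. Let $\Err_*$ be the supremum over $[0,T]$ of the resulting error in $\wn\cdot$.

\begin{theorem}[All moments]\label{thm:mom}
Under the hypotheses of Theorem~\ref{thm:all}, for every $p\ge2$,
\[
\big(E\,\Err_*^p\big)^{1/p}\le Ce^{CL^{1/2}T}\wn z\big(p\,\lambda_r\theta^{r+1/2}+\Lambda^r\theta^{r+1}\big).
\]
\end{theorem}

The next theorem does not use Assumption~\ref{ass}. Let $F\in W^{1,1}_{\rm loc}$ be Borel with $\sup_x|F(x)|/(1+|x|)<\infty$. By DiPerna and Lions \cite{DL}, there is a measurable flow $\varphi$ such that $t\mapsto\varphi_t(z)$ solves \eqref{eq:exact} in integral form for almost every $z$, and each $\varphi_t$ preserves Lebesgue measure.

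\begin{theorem}[Sobolev forces]\label{thm:sob}
Let $F\in W^{r,2}_{\rm loc}(\R^d;\R^d)$ be Borel with $\sup_x|F(x)|/(1+|x|)<\infty$. Use a splitting scheme of classical order at least $r+1$. Let $z$ have a Lebesgue density and be independent of the draw \eqref{eq:draw}. For $T>0$ and $\tau_k=\min(kh,T)$,
\[
\bar h^{-r-1/2}\max_k\big|Z^h_{\tau_k}(z)-\varphi_{\tau_k}(z)\big|\longrightarrow0\quad\text{in probability as }\bar h\to0.
\]
\end{theorem}

\begin{theorem}[Rejection probability]\label{thm:rej}
Under the hypotheses of Theorem~\ref{thm:all}, suppose that the scheme is a palindromic splitting scheme and that $\mu(dz)\propto e^{-H(z)}dz$ is a probability measure. At stationarity, the adjusted chain rejects with probability at most
\[
C(1+L^{1/2}T)\,\theta^{r+1/2}\,E_{z\sim\mu}\big[(1+L\wn z^2)\Lambda^r\big].
\]
\end{theorem}

\subsection{Lemmas used in the proofs}

Under Assumption~\ref{ass}, $z=0$ is fixed by both flows. For $z\ne0$, measure length in units of $\wn z$ and time in units of $L^{-1/2}$. This rescaling commutes with \eqref{eq:rkn}. It leads to the \emph{normalized setting}, in which $L=1$, $|z|=1$, $L_j=\lambda_j$ and $\bar h=\theta$. There $U(y)\le|y|^2/2$ and $0\le U(y+F(y))\le U(y)-|F(y)|^2/2$. Energy conservation then gives
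\begin{equation}\label{eq:apriori}
|v_t|^2+|F(q_t)|^2\le2H(z)\le1\qquad\text{for all }t.
\end{equation}

Let $K$ be the $1$-periodic extension of the Peano kernel
\[
K(u)=\sum_ib_i\mathbf 1_{\{u<c_i\}}\frac{(c_i-u)^{r-1}}{(r-1)!}-\frac{(1-u)^r}{r!},\qquad 0\le u<1.
\]
By Taylor's formula and \eqref{eq:quad}, every $f\in W^{r,1}(a,a+\eta)$ satisfies
\begin{equation}\label{eq:peano}
\eta\sum_ib_if(a+c_i\eta)-\int_a^{a+\eta}f=\eta^r\int_a^{a+\eta}K\Big(\frac{s-a}\eta\Big)f^{(r)}(s)\,ds.
\end{equation}
Taking $f(s)=(s-a)^r$ shows that $\int_0^1K=0$. Since $K$ has bounded variation on a period, its Fourier coefficients satisfy $|\hat K_m|\le C/|m|$. Hence $\kappa:=\sum_{m\ne0}|\hat K_m||m|^{-1/2}$ is finite.

\begin{lemma}[Averaging over the step size]\label{lem:osc}
For $\psi\in L^2([0,T];\R^d)$, let $I_t(h)=\int_0^tK(s/h)\psi(s)\,ds$. With an absolute constant $C_0$,
\[
\sup_{t\le T}\int_0^\infty|I_t(h)|^2\frac{dh}{h^2}\le\kappa^2\|\psi\|_{L^2}^2,\qquad
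\int_0^\infty\sup_{t\le T}|I_t(h)|^2\frac{dh}{h^2}\le C_0^2\kappa^2\|\psi\|_{L^2}^2.
\]
\end{lemma}

We combine this lemma with the following immediate property of \eqref{eq:draw}, valid for measurable $g$:
\begin{equation}\label{eq:avg}
E\,g(h)^2\le2\bar h^{2r+1}\int_0^{\bar h}g(\eta)^2\eta^{-2r-2}\,d\eta.
\end{equation}
The next two lemmas apply to any Borel force and any solution of \eqref{eq:exact} in integral form.

\begin{lemma}[Stability]\label{lem:stab}
On a grid $0=\tau_0<\dots<\tau_n$ with steps $\eta_k=\tau_{k+1}-\tau_k$, let $Z_0=z$ and $Z_{k+1}=\Theta_{\eta_k}(Z_k)$. Define the errors $e_k=Z_k-z_{\tau_k}$ and the local errors $\ell_k=\Theta_{\eta_k}(z_{\tau_k})-z_{\tau_{k+1}}$. Suppose that $1\le m_k\le\eta_k^{-2}$ and
\[
|F(Q_i)-F(Q_i')|\le m_k|Q_i-Q_i'|\quad\text{for all }i,
\]
where $Q_i,Q_i'$ are the stages of the steps of size $\eta_k$ from $Z_k$ and $z_{\tau_k}$. Then
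\begin{equation}\label{eq:stab}
|e_k|\le\Big|\sum_{j<k}\ell_j\Big|+C\sum_{j<k}m_j\eta_j|e_j|,\qquad
\max_k|e_k|\le e^{C\sum_jm_j\eta_j}\max_k\Big|\sum_{j<k}\ell_j\Big|.
\end{equation}
For the scheme \eqref{eq:two} with all $m_k=1$ and $\eta_k\le1/2$, one may take $C=2$.
\end{lemma}

\begin{lemma}[Comparison with a polynomial force]\label{lem:poly}
Let the scheme have classical order at least $r+1$. Consider a step of size $h\le1$ from $(x,v)$, where $|v|\le1$ and $|F(y)|\le1+|y-x|$ for all $y$. Define $\rho$ by
\[
\Theta_h(x,v)-(q_h,v_h)=\Big(0,\ h\sum_ib_iF(q_{c_ih})-\int_0^hF(q_t)\,dt\Big)+\rho.
\]
For $t\le h$,
\begin{equation}\label{eq:elem}
|F(Q_i)|+|F(q_t)|\le C,\qquad|Q_i-x|+|q_t-x|\le Ch,\qquad|Q_i-q_{c_ih}|\le Ch^2.
\end{equation}
Further, let $1\le\Gamma\le1/(2h)$, and let $P$ be a polynomial of degree at most $r-1$ with $\|D^jP(x)\|\le\Gamma^j$ for all $j\ge0$. Put $G=F-P$ and
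\[
\varepsilon_0=\max_i|G(Q_i)|+\frac1h\int_0^h|G(q_t)|\,dt,\qquad\varepsilon_1=\max_i|G(Q_i)-G(q_{c_ih})|.
\]
Then $|\rho|\le C(\Gamma^rh^{r+2}+h^2\varepsilon_0+h\varepsilon_1)$.
\end{lemma}

\begin{lemma}[Local error expansion]\label{lem:local}
In the normalized setting, let the scheme have classical order at least $r+1$. There is a function $\psi$ with $|\psi|\le\lambda_r$, depending only on $F$, $r$ and $z$, such that for all $a\ge0$ and $0<\eta\le1$,
\[
\Big|\Theta_\eta(z_a)-z_{a+\eta}-\Big(0,\ \eta^r\int_a^{a+\eta}K\Big(\frac{s-a}\eta\Big)\psi(s)\,ds\Big)\Big|\le B\eta^{r+2},\qquad B=C\Lambda^r.
\]
For the scheme \eqref{eq:two} with $r=2$, one may take $B=(1+\lambda_2)/5$, and one has $\|K\|_\infty\le1/18$ and $\kappa\le0.07$.
\end{lemma}

\subsection{Proofs of the Accuracy Theorems}

The first three proofs use the normalized setting and the function $\psi$ of Lemma~\ref{lem:local}. There Lemma~\ref{lem:stab} applies with $m_k=1$. For $t\le T$ with $t_k\le t<t_{k+1}$, let $S_t$ be the sum of the local errors on the grid $0,h,\dots,t_k,t$. By periodicity of $K$, the leading terms of the full steps add up to $(0,h^rI_{t_k}(h))$. The leading term of the shortened step and the difference $h^r(I_t-I_{t_k})$ are each at most $\|K\|_\infty\lambda_rh^{r+1}$. Therefore
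\begin{equation}\label{eq:sum}
|S-(0,h^rI_t(h))|\le\big(2\|K\|_\infty\lambda_r+BT\big)h^{r+1}\qquad\text{for }S\in\{S_{t_k},S_t\}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Here $\bar h\le T\le1/2$. Let $\epsilon_t$ be the larger of the errors $|Z^h_t-z_t|$ and $|Z^h_{t_k}-z_{t_k}|$. By \eqref{eq:sum} and the first bound in \eqref{eq:stab},
\[
\epsilon_t\le h^2|I_t(h)|+\Big(\frac{\lambda_2}9+\frac{1+\lambda_2}{10}\Big)\bar h^3+2\int_0^t\epsilon_s\,ds.
\]
Lemma~\ref{lem:osc} and \eqref{eq:avg} give $E[h^4|I_t(h)|^2]\le2T\kappa^2\lambda_2^2\bar h^5\le(0.07\lambda_2)^2\bar h^5$. By the inequalities of Minkowski and Gr\"onwall, and since $\bar h^{1/2}\le2^{-1/2}$,
\[
(E\epsilon_t^2)^{1/2}\le e\Big(\frac{\bar h^3}{10}+\Big(0.07+\frac{19}{90\sqrt2}\Big)\lambda_2\bar h^{5/2}\Big)\le\frac3{10}\bar h^3+\frac35\lambda_2\bar h^{5/2}.
\]
Undoing the normalization gives the claim.
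\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
For $h\le1$, \eqref{eq:sum} and the second bound in \eqref{eq:stab} give
\[
\Err(h)\le Ce^{CT}\Big(h^r\sup_{t\le T}|I_t(h)|+\Lambda^rh^{r+1}\Big).
\]
Since $\psi$ does not depend on $h$ and $\|\psi\|_{L^2}\le\lambda_rT^{1/2}$, Lemma~\ref{lem:osc} yields
\begin{equation}\label{eq:square}
\Big(\int_0^{\bar h}\Err(h)^2h^{-2r-2}\,dh\Big)^{1/2}\le Ce^{CT}\big(\lambda_r+\Lambda^r\bar h^{1/2}\big).
\end{equation}
With \eqref{eq:avg}, this proves \eqref{eq:all}. The integral in \eqref{eq:square} tends to zero with $\bar h$, which proves the second claim. Splitting it dyadically gives
\[
\int_{1/2}^1\sum_{n\ge0}\frac{\Err(2^{-n}h_0)^2}{(2^{-n}h_0)^{2r+1}}\,\frac{dh_0}{h_0}<\infty.
\]
So the series converges for almost every $h_0\in[1/2,1]$, and its terms tend to zero. Every $h_0>0$ is a power of two times a point of this interval, so the last claim follows.
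\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mom}]
There are at most $1+T\bar h^{-1/2}$ blocks $[a_j,a_j+\delta_j]$, and $\delta_j\le\bar h^{1/2}$. Put $\sigma=\lambda_r\bar h^{r+1/2}$ and define the independent vectors
\[
Y_j=h_j^r\int_0^{\delta_j}K(s/h_j)\psi(a_j+s)\,ds.
\]
Apply \eqref{eq:sum} to each completed block. In an unfinished block, the leading terms of Lemma~\ref{lem:local} add up to at most $C\sigma$. Lemma~\ref{lem:stab} then gives
\begin{equation}\label{eq:blocks}
\Err_*\le Ce^{CT}\Big(\max_n\Big|\sum_{j\le n}Y_j\Big|+\sigma+\Lambda^r\bar h^{r+1}\Big).
\end{equation}
Clearly $|Y_j|\le C\sigma$. The density of $1/h_j$ is at most $2\bar h$, so Lemma~\ref{lem:osc} gives $E|Y_j|^2\le C\sigma^2\delta_j$.

To bound the mean, let $\phi$ be the tent-shaped density of $\bar h/h_j$ on $[1,2]$. The second derivative of $u^{-r}\phi(u)$ is a finite measure. Two integrations by parts give
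\[
\big|E[h_j^re^{2\pi ims/h_j}]\big|\le C\bar h^r\min\{1,(\bar h/(ms))^2\}.
\]
Expanding $K$ in its Fourier series and integrating over $s$, we obtain
\[
|EY_j|\le C\lambda_r\bar h^{r+1}\sum_{m\ne0}\frac{|\hat K_m|}{|m|},\qquad\text{and so}\qquad\sum_j|EY_j|\le C(1+T)\sigma.
\]
Finally, if $\xi_j$ are independent centered vectors in a Hilbert space with $|\xi_j|\le\alpha$ and $\sum E|\xi_j|^2\le\beta^2$, then the $L^p$-norm of $\max_n|\sum_{j\le n}\xi_j|$ is at most an absolute constant times $p\alpha+p^{1/2}\beta$ \cite{Pi}. Apply this to $\xi_j=Y_j-EY_j$ and insert the result in \eqref{eq:blocks}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sob}]
In this proof, constants may also depend on $F$, $d$, $T$ and the law of $z$, but not on $\bar h\le\min(1,T)$.

\emph{Step 1: localization.} By approximation in total variation, we may assume that the density of $z$ is bounded and compactly supported. Consider the exact states $z_t$ for $t\le T$, the numerical iterates, and the intermediate states of steps started from either. Linear growth confines all of them to a fixed ball. Cut $F$ off smoothly outside this ball and rescale space. We may then assume that $F\in W^{r,2}(\R^d)$, that $|F|\le1$, and that all these states have norm at most $1$. The gradient structure of $F$ will not be used.

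For fixed $h$, each of these states is the image of $z$ under a volume-preserving map. Its position $Y$ therefore has a bounded density:
\begin{equation}\label{eq:dens}
E\big[|g(Y)|^2\mid h\big]\le C\|g\|_{L^2}^2\qquad\text{for }g\in L^2(\R^d).
\end{equation}

\emph{Step 2: regularity along the trajectory.} For $0\le j<r$, set
\[
A_j(t)=D^jF(x)+\int_0^tD^{j+1}F(q_s)v_s\,ds.
\]
By \eqref{eq:dens}, $A_j\in W^{1,2}(0,T)$ almost surely. Apply the chain rule to mollifications of $F$ and pass to the limit using \eqref{eq:dens}. This shows that $A_j(t)=D^jF(q_t)$ almost surely for each $t$. By Fubini, almost surely the identity holds for almost every $t$, and also at all grid points and quadrature nodes.

It follows that $\dot v_t=A_0(t)$ and $\dot A_j(t)=A_{j+1}(t)v_t$ for $j\le r-2$. Induction on $n$ gives $A_j\in W^{\min(n,r-j),2}(0,T)$, and hence $A_0\in W^{r,2}(0,T)$. Define
\[
\psi=A_0^{(r)}\in L^2(0,T),\qquad\Gamma=1+\max_{j<r}\sup_{t\le T}\|A_j(t)\|<\infty.
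\]
Both depend on $z$ but not on $h$.

\emph{Step 3: local errors.} Let $P_y$ be the Taylor polynomial of $F$ at $y$ of degree $r-1$. By \cite{BH}, outside a null set, the remainder of the degree $n-1$ Taylor expansion of $g\in W^{n,2}$ between $y$ and $y'$ is at most $C|y-y'|^n$ times the sum of the values at $y$ and $y'$ of the maximal function of $|D^ng|$. The Hardy-Littlewood theorem thus provides $M\in L^2(\R^d;[0,\infty])$ such that, whenever $M(y)+M(y')<\infty$,
\begin{equation}\label{eq:BH}
\begin{aligned}
|F(y')-F(y)|&\le|y'-y|\,(M(y)+M(y')),\\
\|D^jF(y')-D^jP_y(y')\|&\le|y'-y|^{r-j}(M(y)+M(y')),\qquad0\le j<r.
\end{aligned}
\end{equation}
For each step $\eta_k=\tau_{k+1}-\tau_k>0$, put
\[
m_k=1+2\max_yM(y)+\frac1{\eta_k}\int_{\tau_k}^{\tau_{k+1}}M(q_t)\,dt.
\]
Here $y$ ranges over $q_{\tau_k}$, the points $q_{\tau_k+c_i\eta_k}$, and the stages of the steps from $z_{\tau_k}$ and $Z^h_{\tau_k}$. By \eqref{eq:dens}, $E[h\sum_km_k^2]\le C$. The probability of the event
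\[
\Omega_R=\Big\{\Gamma\le R,\ h\sum_km_k^2\le R\Big\}
\]
therefore tends to one as $R\to\infty$, uniformly in $\bar h$. On $\Omega_R$ we have $h\sum m_k\le R$. If $\bar h$ is small in terms of $R$, we also have $\Gamma h\le1/2$ and $m_kh^2\le1$ there.

Apply Lemma~\ref{lem:poly} to the step from $z_{\tau_k}$, with $P=P_{q_{\tau_k}}$. By \eqref{eq:elem} and \eqref{eq:BH}, $\varepsilon_0\le Cm_kh^r$. With $y=q_{\tau_k+c_i\eta_k}$,
\[
G(Q_i)-G(y)=F(Q_i)-P_y(Q_i)+\sum_{j=1}^{r-1}\frac1{j!}\big(D^jF(y)-D^jP(y)\big)[(Q_i-y)^{\otimes j}].
\]
Since $|Q_i-y|\le Ch^2$, this gives $\varepsilon_1\le Cm_k\sum_{j=1}^rh^{r+j}\le Cm_kh^{r+1}$. The remainder of step $k$ is thus at most $C(R^r+m_k)h^{r+2}$.

\emph{Step 4: conclusion.} Express the quadrature errors by \eqref{eq:peano} with $f=A_0$, and use Cauchy-Schwarz on the shortened step. Lemma~\ref{lem:stab} applies by \eqref{eq:BH}. On $\Omega_R$ it gives
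\[
\max_k|Z^h_{\tau_k}-z_{\tau_k}|\le C_R\Big(h^r\sup_{t\le T}|I_t(h)|+\bar h^{r+1/2}\|\psi\|_{L^2(T-\bar h,T)}+\bar h^{r+1}\Big).
\]
For almost every fixed $z$, Lemma~\ref{lem:osc} and \eqref{eq:avg} show that the right side is $o(\bar h^{r+1/2})$ in mean square over $h$. By dominated convergence of the conditional probabilities, it is $o(\bar h^{r+1/2})$ in probability. Letting $R\to\infty$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rej}]
Let $\varrho$ be the density of $\mu$. For fixed $h$, the rejection probability after $n$ steps is $D(n)=\int(\varrho-\varrho\circ\Theta_h^n)_+\,dz$. Volume preservation gives $D(n+n')\le D(n)+D(n')$. Since $n_0=\lfloor L^{-1/2}/h\rfloor\ge L^{-1/2}/(2h)$,
\[
D(\lfloor T/h\rfloor)\le(1+2L^{1/2}T)\max_{n\le n_0}D(n).
\]
Let $\Err$ be the error for the duration $L^{-1/2}$. For $n\le n_0$, the Lipschitz continuity of $F$ and \eqref{eq:apriori} bound the energy error by $|\Delta H|\le L\wn z\Err+L\Err^2/2$. Consequently
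\[
D(n)\le E_\mu[1\wedge|\Delta H|]\le E_\mu\big[(1+L^{1/2}\wn z)L^{1/2}\Err\big].
\]
Average over $h$, and use \eqref{eq:all} together with $\lambda_r\le\Lambda^r$.
\end{proof}

\subsection{Proofs of the Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:osc}]
Put $\omega=1/h$ and $J_t(\xi)=\int_0^te^{2\pi i\xi s}\psi(s)\,ds$. The Fourier series of $K$ converges in $L^2_{\rm loc}$ and has no constant term, so
\[
I_t(1/\omega)=\sum_{m\ne0}\hat K_mJ_t(m\omega).
\]
Plancherel's theorem gives $\|J_t\|_{L^2(\R)}\le\|\psi\|_{L^2}$. For scalar $\psi$, the Carleson-Hunt theorem on the line \cite[Chapter 6]{Gr} gives $\|\sup_t|J_t|\|_{L^2(\R)}\le C_0\|\psi\|_{L^2}$. Squaring and summing over coordinates extends this to vector-valued $\psi$ with the same constant. Dilation by $m$ multiplies $L^2(\R)$-norms by $|m|^{-1/2}$. Both claims follow from Minkowski's inequality and $|d\omega|=dh/h^2$.
\end{proof}

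\begin{proof}[Proof of Lemma~\ref{lem:stab}]
With $\Psi_k=\Theta_{\eta_k}-\mathrm{id}$,
\[
e_{k+1}=e_k+\ell_k+\Psi_k(Z_k)-\Psi_k(z_{\tau_k}).
\]
Since $m_k\eta_k^2\le1$, induction on $i$ gives $|Q_i-Q_i'|\le C|e_k|$. Hence $|\Psi_k(Z_k)-\Psi_k(z_{\tau_k})|\le Cm_k\eta_k|e_k|$. Summation gives the first bound, and the discrete Gr\"onwall inequality gives the second.

For \eqref{eq:two} with $m_k=1$ and $\eta_k\le1/2$, we have $|Q_1-Q_1'|\le|e_k|$ and
\[
|Q_2-Q_2'|\le\big((19/18)^2+1/9\big)^{1/2}|e_k|\le1.2|e_k|.
\]
The two components of $\Psi_k(Z_k)-\Psi_k(z_{\tau_k})$ are then at most $1.3\eta_k|e_k|$ and $1.2\eta_k|e_k|$, so $C=2$ suffices.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
The first bound in \eqref{eq:elem} follows from the growth condition, by induction on $i$ and Gr\"onwall's inequality. It implies the other two.

\emph{Step 1: the polynomial problem.} By Taylor's formula, for every $A>0$,
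\begin{equation}\label{eq:ball}
\|D^jP(y)\|\le e^A\Gamma^j\qquad\text{if }|y-x|\le A/\Gamma.
\end{equation}
For the force $P$ and $0\le\eta\le h$, let $\hat q(\eta)$ be the exact position, $\hat Q_i(\eta)$ the stages, and $\hat X(\eta)$ the updated position. As long as $|\hat q-x|\le2/\Gamma$, we have $|\hat q(\eta)-x|\le\eta+e^2\eta^2/2\le3\eta<2/\Gamma$. So $\hat q$ exists on $[0,h]$ and obeys this bound. Induction on $i$ gives $|\hat Q_i(\eta)-x|\le C\eta$, and then $|\hat X(\eta)-x|\le C\eta$.

We claim that each of these curves $y$ satisfies
\begin{equation}\label{eq:der}
|y^{(m)}|\le C\Gamma^{(m-2)_+},\qquad1\le m\le r+2.
\end{equation}
The derivative $(P\circ y)^{(m)}$ is a linear combination of terms
\begin{equation}\label{eq:faa}
D^jP(y)[y^{(n_1)},\dots,y^{(n_j)}],\qquad n_l\ge1,\quad n_1+\dots+n_j=m.
\end{equation}
If \eqref{eq:der} holds up to order $m$, such a term is at most $C\Gamma^{m-\nu}$, where $\nu$ is the number of indices with $n_l\ge2$. Only $j\le r-1$ occurs, so $\nu\ge1$ when $m\ge r$. Thus
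\begin{equation}\label{eq:comp}
|(P\circ y)^{(m)}|\le C\Gamma^m,\qquad\text{and}\qquad|(P\circ y)^{(m)}|\le C\Gamma^{m-1}\ \text{ if }m\ge r.
\end{equation}
For $\hat q$, the claim follows by induction on $m$ from $\hat q''=P(\hat q)$. For the stages, use induction on $i$. We have $\hat Q_i=x+c_i\eta v+\eta^2g(\eta)$ with $|g^{(m)}|\le C\Gamma^m$, so Leibniz's rule and $\eta\Gamma\le1$ give \eqref{eq:der}. The same argument applies to $\hat X$.

Now let
\[
w(\eta)=\sum_ib_i\big(P(\hat Q_i(\eta))-P(\hat q(c_i\eta))\big).
\]
Then $\eta w(\eta)$ is the local velocity error for the smooth force $P$, minus the quadrature error for $P\circ\hat q$. Both are $O(\eta^{r+2})$ as $\eta\to0$, by the classical order and \eqref{eq:quad}. So the derivatives of $w$ at $0$ vanish through order $r$. Likewise, those of $\hat X-\hat q$ vanish through order $r+1$. Taylor's formula with \eqref{eq:comp} and \eqref{eq:der} gives
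\begin{equation}\label{eq:polyerr}
h|w(h)|+|\hat X(h)-\hat q(h)|\le C\Gamma^rh^{r+2}.
\end{equation}

\emph{Step 2: return to $F$.} The stages and trajectories of both problems lie within $C/\Gamma$ of $x$, where $P$ is $C\Gamma$-Lipschitz by \eqref{eq:ball}. For two such points, $|F(y)-P(\hat y)|\le|G(y)|+C\Gamma|y-\hat y|$. Let $X$ be the position component of $\Theta_h(x,v)$. Since $\Gamma h^2\le1$, induction on $i$ and Gr\"onwall's inequality yield
\[
|Q_i-\hat Q_i(h)|+|X-\hat X(h)|+\sup_{t\le h}|q_t-\hat q(t)|\le Ch^2\varepsilon_0.
\]
With \eqref{eq:polyerr}, this bounds the position component $X-q_h$ of $\rho$. The velocity component is $h\sum b_i(F(Q_i)-F(q_{c_ih}))$. It differs from $hw(h)$ by at most $C(h\varepsilon_1+\Gamma h^3\varepsilon_0)$, and $\Gamma h\le1$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
By \eqref{eq:apriori}, Lemma~\ref{lem:poly} applies to the step of size $\eta$ from $z_a$. If $\Lambda\eta\le1/2$, take $\Gamma=\Lambda$ and let $P$ be the Taylor polynomial of $F$ at $q_a$ of degree $r-1$. Within distance $C\eta$ of $q_a$, the function $G$ is bounded by $C\lambda_r\eta^r$ and is $C\lambda_r\eta^{r-1}$-Lipschitz. Hence $\varepsilon_0\le C\lambda_r\eta^r$ and $\varepsilon_1\le C\lambda_r\eta^{r+1}$, so $|\rho|\le C\Lambda^r\eta^{r+2}$. If $\Lambda\eta>1/2$, the same bound holds, because \eqref{eq:elem} and the Lipschitz continuity of $F$ give $|\rho|\le C\eta^2$.

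The quadrature error is given by \eqref{eq:peano} with $f(t)=F(q_t)$. The map $t\mapsto D^{r-1}F(q_t)$ is $\lambda_r$-Lipschitz, and almost everywhere
\[
f^{(r)}=\psi+\chi,\qquad\psi(t)=\Big(\frac d{dt}D^{r-1}F(q_t)\Big)[v_t,\dots,v_t],\qquad|\psi|\le\lambda_r.
\]
Here $\chi$ is a linear combination of the terms \eqref{eq:faa} with $F$ and $q$ in place of $P$ and $y$, and with $m=r$ and $j\le r-1$. The induction used for \eqref{eq:der} gives $|q^{(n)}|\le C\Lambda^{(n-2)_+}$ for $1\le n\le r+1$. Each term of $\chi$ is therefore at most $C\Lambda^{r-1}$. Replacing the bound on one factor by the bound on its Lipschitz constant costs at most a factor $C\Lambda$, so $\chi$ is $C\Lambda^r$-Lipschitz. As $K$ has mean zero, the contribution of $\chi$ to \eqref{eq:peano} is at most $\frac12\|K\|_\infty\mathrm{Lip}(\chi)\eta^{r+2}$. This proves the general statement.

For \eqref{eq:two} and $r=2$, the kernel is $u/4-u^2/2$ on $[0,2/3]$ and $-(1-u)^2/2$ on $[2/3,1]$. Thus $\|K\|_\infty=1/18$. On the circle, $K''=\frac14\delta_0+\frac34\delta_{2/3}-1$. Hence $|\hat K_m|\le(2\pi m)^{-2}$ and $\kappa\le\zeta(5/2)/(2\pi^2)<0.07$.

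In this case $|\dot f|\le1$ and $|\ddot f|\le1+\lambda_2$, and $\chi=DF(q)F(q)$ is $(1+\lambda_2)$-Lipschitz. There are three contributions to the remainder.
\begin{itemize}
\item The stage error $|Q_2-q_{a+2\eta/3}|\le(2\eta/3)^3/6$ contributes at most $\eta^4/27$ to the velocity and $\eta^4/81$ to the position.
\item The rule $\frac{\eta^2}4(f(a)+f(a+2\eta/3))$ for $\int_0^\eta(\eta-s)f(a+s)\,ds$ is exact for affine $f$. Its error is at most $(1+\lambda_2)(\frac1{18}+\frac1{24})\eta^4$.
\item The term $\chi$ contributes at most $(1+\lambda_2)\eta^4/36$.
\end{itemize}
Their sum is less than $(1+\lambda_2)\eta^4/5$.
\end{proof}

\end{document}
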